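# An Exact Convex Parametrization of Coercive Tessellated Kernel Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel learning by semidefinite programming relies on maps from positive matrices to positive kernels. For polynomial kernels such a map is onto, but these kernels are not universal. The Tessellated Kernels (TK) of Colbert and Peet are piecewise polynomial and can be universal, but no converse to their construction was given. We prove a converse in every dimension. Call a piecewise polynomial kernel *coercive* if it lies in the interior of the positive cone or, equivalently, if its hypothesis space is the mixed Sobolev space of order one. We show that the coercive kernels are exactly the averages of a positive definite matrix indexed by the tiles of a random tessellation. For excess degree $d$ and condition number $\kappa$, it suffices to use $32d^3\kappa$ cuts per feature, whatever the number of features. The original TK class misses an open set of coercive kernels. With three fixed weights per feature it contains them all, at degree $O(\sqrt\kappa\log\kappa)$. Both exponents of $\kappa$ are optimal. No computable sequence of semidefinite programs can also capture the boundary of the cone, because positivity is undecidable. Nevertheless, kernel learning over the entire cone can be solved to any relative accuracy with a positivity constraint whose size is independent of the data.

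## 1. Introduction

This paper concerns the accuracy that is lost when a kernel learning algorithm replaces positivity of a kernel function by positivity of a matrix. The semidefinite programming (SDP) method of Lanckriet et al. (2004) searches a linear space of kernels but tests positivity only on the given data, so its output need not be a positive kernel. Multiple kernel learning avoids this difficulty by using nonnegative combinations of fixed kernels, and so gives up the other positive kernels in their span. One would like to search over all positive kernels in the space, and over no others.

This is possible for kernels of finite rank. Peet et al. (2009) proved that a kernel which is polynomial, or polynomial on the cells of a fixed grid, is positive if and only if its coefficient matrix is positive semidefinite. Such kernels are never universal. Colbert and Peet (2020) therefore introduced the TK class, in which a positive matrix defines a kernel that is polynomial on each of the $2^n$ regions determined by the signs of $x_i-y_i$. Talitckii et al. (2024) developed fast algorithms for this class, and Jagt and Peet (2025) use a related parametrization of positive operators to analyze partial differential equations. In these works matrix positivity is a sufficient condition. The known density theorem for TK kernels interpolates one kernel matrix at a time, with a degree that grows with the number of data.

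For pointwise positivity of polynomials, converse theorems are classical. They include the theorems of Bernstein and Pólya, with the bounds of Powers and Reznick (2001) and the matrix version of Scherer and Hol (2006). Laurent and Slot (2023) give degree bounds for sums of squares on a box, and Taveira Blomenhofer et al. (2026) review recent bounds. Positivity of a kernel is a different property, since it involves all finite sets of points at once. Closer in spirit are the triangular factorizations of Gohberg and Krein (1970), which concern one variable and have non-polynomial factors, and the theorem of Dritschel (2004), which concerns translation-invariant kernels on a lattice. We know of no earlier converse with degree bounds for the kernels studied here.

**The Class of Random Tessellation Kernels (RTK).** Cut each axis of $[0,1]^n$ at $r$ independent uniform points, and let $\gamma(x)$ be the index of the tile containing $x$. To a matrix $K$ indexed by the tiles we associate the kernel
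$$k_K(x,y)=\mathbb E\,K_{\gamma(x),\gamma(y)} .$$
The choice $K=I$ gives the probability that two points share a tile, as in the random partition kernels of Rahimi and Recht (2008) and Balog et al. (2016). Allowing every positive matrix leads to three results.

First, the parametrization is exact: the kernels $k_K$ with $K\succ0$ are precisely the coercive piecewise polynomial kernels (Theorem 5). Second, it yields a converse for the TK construction, once fixed weights are inserted in the integral (Theorem 10). The weights are necessary, and the dependence on the condition number is optimal in Theorem 5 and optimal up to a logarithm in Theorem 10 (Theorem 13). Third, no computable hierarchy of SDPs reaches every positive kernel, since positivity is undecidable (Theorem 14).

Section 2 defines the sets of kernels. Sections 3 and 4 prove the two representation theorems, and Section 5 proves the lower bounds. Section 6 applies the results to kernel learning.

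## 2. Formulation of the Representation Problem

Let $Y=[0,1]^n$, and let $x\vee y$ be the coordinatewise maximum. We write $k\succeq k'$ if every kernel matrix of $k-k'$ is positive semidefinite. For signed measures $\mu,\nu$ we put $k[\mu,\nu]=\iint k\,d\mu\,d\nu$ and $k[\mu]=k[\mu,\mu]$. The Frobenius inner product of matrices is $\langle\cdot,\cdot\rangle$, and $c_1,c_2,\dots$ are positive absolute constants.

### 2.1 Piecewise Polynomial Kernels

Let $\mathcal S_m$ be the space of continuous functions on $[0,1]^2$ that are polynomials of total degree at most $m$ on each of the triangles $x\le y$ and $x\ge y$. Its dimension is $(m+1)(m+2)-(m+1)=(m+1)^2$.

**Definition 1.** For $d\ge1$, the space $\mathcal T_{n,d}$ of *piecewise polynomial kernels of excess degree at most $d$* consists of the symmetric functions $k(x,y)=k(y,x)$ in
$$\sum_{d_1+\dots+d_n\le d}\mathcal S_{1+d_1}\otimes\cdots\otimes\mathcal S_{1+d_n},$$
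where $d_i\ge0$ and the $i$th factor depends on $(x_i,y_i)$. We put $\mathcal T_n=\bigcup_d\mathcal T_{n,d}$.

The space $\mathcal T_n$ contains every continuous symmetric kernel that is polynomial on each of the $2^n$ sign regions of $x-y$. Indeed, the families of polynomial pieces form an $n$-fold tensor power, and continuity across $x_i=y_i$ is a linear condition on the $i$th factor alone.

We measure kernels against
$$k_0(x,y)=\prod_{i=1}^n(2-x_i\vee y_i).$$
Its reproducing kernel Hilbert space (RKHS) is the mixed Sobolev space $H^1_{\rm mix}$, the $n$th tensor power of $H^1[0,1]$ with squared norm $f(1)^2+\int f'^2$. We also write $k_0$ for a single factor.

**Definition 2.** For $k\in\mathcal T_n$ let $\|k\|=\inf\{c\ge0:-ck_0\preceq k\preceq ck_0\}$. We call $k$ *coercive with condition number at most $\kappa$* if $\lambda k_0\preceq k\preceq\kappa\lambda k_0$ for some $\lambda>0$.

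Section 3.1 shows that this norm is finite. Consequently the coercive kernels form the interior of the positive cone of $\mathcal T_{n,d}$, and $k+\epsilon k_0$ is coercive whenever $k\succeq0$ and $\epsilon>0$. A linear map that preserves positivity and sends $k_0$ to a kernel $\preceq k_0$ does not increase the norm.

### 2.2 TK Kernels and Weighted TK Kernels

Let $Z_D(z,x)$ be the vector of monomials of degree at most $D$ in each variable. Following Colbert and Peet (2020), put
$$N_D(z,x)=\begin{bmatrix}Z_D(z,x)\,1_{z\ge x}\\ Z_D(z,x)\,(1-1_{z\ge x})\end{bmatrix}.$$
A *TK kernel* has the form $\int_XN_D(z,x)^TPN_D(z,y)\,dz$ with $P\succeq0$. As in their experiments, the box $X$ extends beyond the data, and we take $X=[0,2]^n$.

The second block above is the one used in their closed-form expressions. Their initial definition has $1_{z\le x}$ in its place, which is equivalent when $n=1$. Our representations use only the first block and so hold under either convention.

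Define a partition of unity on $[0,2]$ by
$$w_0(t)=t\,1_{[0,1]}(t),\qquad w_1(t)=(1-t)1_{[0,1]}(t),\qquad w_2(t)=1_{(1,2]}(t),$$
and put $w_\nu(z)=\prod_iw_{\nu_i}(z_i)$. The *weighted TK class* $\mathcal W_D$ consists of the kernels
$$k(x,y)=\sum_{\nu\in\{0,1,2\}^n}\int_Xw_\nu(z)N_D(z,x)^TP_\nu N_D(z,y)\,dz,\qquad P_\nu\succeq0. \tag{1}$$
These are positive kernels in $\mathcal T_n$. The TK kernels are obtained by taking all $P_\nu$ equal.

### 2.3 Results Used From the Literature

- **Inclusion of RKHSs** (Aronszajn, 1950). For positive kernels, the RKHS of $k$ is contained in that of $k'$ if and only if $k\preceq ck'$ for some $c$.
- **Markov inequalities.** A polynomial of degree $m$ bounded by $1$ on $[0,1]$ has derivative bounded there by $2m^2$. On a convex body of minimal width $w$, the corresponding bound for the gradient is $4m^2/w$ (Wilhelmsen, 1974).
- **Matrix Markov–Lukács theorem** (Dette and Studden, 2002). A symmetric matrix polynomial of degree at most $2m+1$ that is positive semidefinite on $[0,1]$ is a sum of terms $t\,a(t)a(t)^T$ and $(1-t)a(t)a(t)^T$ with $\deg a\le m$.
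- **Hilbert's tenth problem** (Matiyasevich, 1993). There is $p\in\mathbb Z[a,v_1,\dots,v_l]$ such that no algorithm decides, given $a\in\mathbb N$, whether $p(a,\cdot)$ has a zero in $\mathbb Z^l$.

## 3. Positive Matrices Parameterize All Coercive Kernels

We first show that every piecewise polynomial kernel equals $k_K$ for a unique matrix $K$ at each large $r$. We then show that this matrix becomes positive. The strategy of inverting a positive approximation operator on a space of low degree is that of Fang and Fawzi (2021) and Laurent and Slot (2023).

### 3.1 Random Tessellation Kernels

Let $u_{ij}$, for $i\le n$ and $j\le r$, be independent and uniform on $[0,1]$. Put $\gamma(x)_i=\#\{j:u_{ij}\le x_i\}$. For a square matrix $K$ indexed by $\{0,\dots,r\}^n$, define
$$k_K(x,y)=\mathbb E\,K_{\gamma(x),\gamma(y)}=\Big\langle K,\bigotimes_{i=1}^n\Omega_r(x_i,y_i)\Big\rangle. \tag{2}$$
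Here $\Omega_r(y,x)=\Omega_r(x,y)^T$. For scalars $x\le y$, the matrix $\Omega_r(x,y)$ is upper triangular with entries
$$\Omega_r(x,y)_{il}=\frac{r!}{i!\,(l-i)!\,(r-l)!}\,x^i(y-x)^{l-i}(1-y)^{r-l},\qquad i\le l.$$
If $K\succeq0$, then $k_K$ is an average of positive kernels and hence positive.

On each triangle, the nonzero entries of $\Omega_r$ form the Bernstein basis of degree $r$. Its $(r+1)^2$ entries are therefore independent and form a basis of $\mathcal S_r$. Thus $K\mapsto k_K$ is a bijection onto $\mathcal S_r^{\otimes n}$, under which transposition exchanges $x$ and $y$. We denote the inverse by $K_r$. It is defined on $\mathcal T_{n,d}$ whenever $r>d$.

Define the Bernstein operator by
$$B_rg(x,y)=\mathbb E\,g(\gamma(x)/r,\gamma(y)/r).$$
Then $K_r(B_rg)$ is the kernel matrix of $g$ on the grid $\{0,1/r,\dots,1\}^n$. In particular $B_r$ preserves positivity. (Otten et al., 2026, prove a preservation result for a different Bernstein operator, acting on isotropic kernels on the circle.)

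Since $\gamma$ is nondecreasing in each coordinate, $B_rk_0=k_0$. Hence
$$K^0:=K_r(k_0)=\Gamma^{\otimes n},\qquad \Gamma_{il}=2-(i\vee l)/r .$$
If $\chi_j$ is the indicator vector of $\{0,\dots,j\}$, then $\Gamma=\chi_r\chi_r^T+r^{-1}\sum_{j<r}\chi_j\chi_j^T\succ0$. So $\pm K_r(k)\preceq cK^0$ for some $c$, which proves that $\|k\|<\infty$ for every $k\in\mathcal T_n$.

### 3.2 The Inverse Bernstein Operator Is Close to the Identity

The inverse of $B_r$ does not preserve positivity. It is, however, the continuation to a negative parameter of a rational family of operators that do. Extrapolating a bounded rational function of a parameter is also central to Chen et al. (2024). We use the following form of the maximum principle.

**Lemma 3.** *Let $g(h)=Q(h)/\prod_j(1+a_jh)$, where $a_j>0$ and $Q$ is a polynomial with values in a real normed space. Suppose that $\|g(h)\|\le1$ for $h\ge0$ and that $\sum_j\sqrt{a_j}\le M$. Then, for real $h$ with $|h|\le1/(4M^2)$,*
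$$\|g(h)-g(0)\|\le16M^2|h| .$$

**Proof.** After applying a linear functional of norm one, we may assume that $g$ is scalar. The rational function
$$F(w)=\frac{Q(-w^2)}{\prod_j(1+\sqrt{a_j}\,w)^2}$$
satisfies $|F(it)|=|g(t^2)|\le1$ for real $t$. It has no pole in the closed right half-plane or at infinity, so $|F|\le1$ there.

Write a complex $h$ with $|h|\le1/(4M^2)$ as $-w^2$ with $\operatorname{Re}w\ge0$. The numbers $u_j=\sqrt{a_j}|w|$ have sum at most $1/2$, and so
$$|g(h)|\le\prod_j\frac{1+u_j}{1-u_j}\le\frac{1+\sum_ju_j}{1-\sum_ju_j}\le3 .$$
The Schwarz lemma, applied to $g-g(0)$ on this disc, gives the result. ∎

**Proposition 4.** *Suppose that $k\in\mathcal T_{n,d}$ and $\lambda k_0\preceq k\preceq\Lambda k_0$ for real $\lambda,\Lambda$. If $r\ge16d^3$ and $\epsilon=32d^3(\Lambda-\lambda)/r$, then*
$$(\lambda-\epsilon)K^0\preceq K_r(k)\preceq(\Lambda+\epsilon)K^0 .$$

**Proof.** For $h>0$, let $\varphi_1,\dots,\varphi_n$ be the distribution functions of independent Dirichlet processes on $[0,1]$ with parameter measure $dt/h$ (Ferguson, 1973). Put $\varphi(x)=(\varphi_i(x_i))_i$ and
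$$\Psi_hk(x,y)=\mathbb E\,k(\varphi(x),\varphi(y)).$$
This operator preserves symmetry and positivity. It is a tensor power of its one-dimensional version, which we now compute.

On the triangle $x\le y$, use the coordinates $s=(x,y-x,1-y)$. The monomials $s^\alpha$ with $|\alpha|=m$ form a basis of the polynomials of degree at most $m$. The point $(\varphi(x),\varphi(y))$ lies in the same triangle, and its coordinates have the Dirichlet distribution with parameter $s/h$. Therefore
$$\Psi_hs^\alpha=\frac{\prod_{j=1}^3\prod_{l=0}^{\alpha_j-1}(s_j+lh)}{\prod_{l=1}^{m-1}(1+lh)}. \tag{3}$$
The same formula holds on the other triangle. The two results agree on the diagonal, where both equal the expectation. Thus $\Psi_h$ preserves $\mathcal S_m$, fixes $\mathcal S_1$, and extends rationally in $h$ with $\Psi_0=\mathrm{id}$.

At $h=-1/r$ with $r\ge m$, the right side of (3) is $\prod_j(rs_j)_{\alpha_j}/(r)_m$, in falling factorial notation. The factorial moments of a multinomial vector with parameters $r$ and $s$ are $(r)_ms^\alpha$. Hence $B_r\Psi_{-1/r}=\mathrm{id}$. Taking tensor products, we find that $K_r(k)$ is the kernel matrix of $\Psi_{-1/r}k$ on the grid.

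If $\sum_id_i\le d$, at most $\lfloor d/l\rfloor$ of the $d_i$ are at least $l$. On $\mathcal T_{n,d}$, the family $\Psi_h$ therefore has the common denominator $\prod_{l=1}^d(1+lh)^{\lfloor d/l\rfloor}$, and
$$\sum_{l=1}^d\lfloor d/l\rfloor\sqrt l\le2d^{3/2}.$$
For $h\ge0$, the operator $\Psi_h$ preserves positivity and fixes $k_0$, so it does not increase the norm. The kernel $\bar k=k-\frac{\Lambda+\lambda}2k_0$ has norm at most $(\Lambda-\lambda)/2$. Lemma 3 with $M=2d^{3/2}$ gives
$$\|\Psi_{-1/r}k-k\|=\|\Psi_{-1/r}\bar k-\bar k\|\le\frac{64d^3}r\cdot\frac{\Lambda-\lambda}2=\epsilon .$$
Thus $(\lambda-\epsilon)k_0\preceq\Psi_{-1/r}k\preceq(\Lambda+\epsilon)k_0$. Restricting to the grid completes the proof. ∎

### 3.3 The RTK Parametrization Is Exact

**Theorem 5.** *For a function $k$ on $Y\times Y$, the following are equivalent.*

1. *$k\in\mathcal T_n$ and $k$ is coercive.*
2. *$k\in\mathcal T_n$, $k$ is positive, and its RKHS is $H^1_{\rm mix}$ as a set.*
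3. *$k=k_K$ for some $r$ and some $K\succ0$.*

*If $k\in\mathcal T_{n,d}$ has condition number at most $\kappa$, then statement 3 holds for every $r\ge32d^3\kappa$, with $K=K_r(k)$.*

**Proof.** Statements 1 and 2 are equivalent by Aronszajn's theorem. If $K\succ0$, then $\lambda K^0\preceq K\preceq\Lambda K^0$ for some $\lambda,\Lambda>0$, so $k_K$ is coercive. Conversely, apply Proposition 4 with $\Lambda=\kappa\lambda$ and $r\ge32d^3\kappa$. Then $\epsilon\le\lambda(\kappa-1)/\kappa<\lambda$, and so $K_r(k)\succ0$. ∎

No search is needed to find this certificate, because $K_r(k)$ is a linear function of the coefficients of $k$. Besides being linearly parameterized, the class meets the other two criteria of Colbert and Peet.

**Corollary 6.** *Every $k_K$ with $K\succ0$ is universal on $Y$. Every continuous positive kernel on $Y$ is a uniform limit of such kernels.*

**Proof.** The space $H^1_{\rm mix}$ contains the polynomials and is therefore dense in $C(Y)$. If $g$ is continuous and positive, then $K_r(B_rg+k_0/r)\succ0$. Moreover, $B_rg\to g$ uniformly, because each coordinate of $\gamma(x)/r$ has mean $x_i$ and variance at most $1/(4r)$. ∎

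## 4. The Weighted TK Class Contains All Coercive Kernels

The expectation in (2) is an integral in $nr$ variables, whereas (1) has only $n$. We now convert one representation into the other while lowering the degree from $r$ to about $\sqrt r$. Because (2) is a tensor product, most of the work concerns the single matrix kernel $\Omega_r$.

For a vector or matrix function $a$, write $[a]$ for the kernel $a(x)a(y)^T$. Let $\mathcal C_m$ be the cone of matrix kernels on $[0,1]$ that are finite sums of terms
$$\int_{x\vee y}^2w_\nu(t)\,[a(t,\cdot)]\,dt,\qquad\nu\in\{0,1,2\},$$
where $a$ is polynomial of degree at most $m$ in each variable. This cone includes unweighted integrals from $x\vee y$ to $1$, and the kernels $[a]$ with $a$ independent of $t$. Expanding the tensor product shows that
$$M\in\mathcal C_m,\quad K\succeq0\quad\Longrightarrow\quad\Big\langle K,\bigotimes_iM(x_i,y_i)\Big\rangle\in\mathcal W_m, \tag{4}$$
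and that only the first block of $N_m$ is used.

### 4.1 Random Tessellations Are Integrals of Squares

Let $b_{j,i}(u)=\binom jiu^i(1-u)^{j-i}$, with value zero unless $0\le i\le j$. Define
$$\beta_j=(b_{j,i})_{i=0}^r,\qquad\Delta_j=\beta_j-\beta_{j-1},\qquad p_j=r\,b_{r-1,j-1}.$$
The next identity is the variance decomposition of the martingale that reveals the cuts from right to left. We verify it directly.

**Lemma 7.** *If $x\vee y>0$, then*
$$\Omega_r(x,y)=[\beta_r]+\sum_{j=1}^r\int_{x\vee y}^1p_j(t)\,[\Delta_j(\cdot/t)]\,dt .$$

**Proof.** Put $G(t)=\sum_{j=0}^rb_{r,j}(t)[\beta_j(\cdot/t)]$. Then $G(1)=[\beta_r]$. Conditioning on the number of cuts below $x\vee y$ gives $G(x\vee y)=\Omega_r(x,y)$.

The Bernstein polynomials satisfy
$$b_{r,j}'=p_j-p_{j+1},\qquad (j/t)\,b_{r,j}(t)=p_j(t),\qquad u\beta_j'(u)=j\Delta_j(u).$$
Suppressing the arguments $x/t$ and $y/t$, we obtain
$$G'(t)=\sum_{j=1}^rp_j(t)\big(\beta_j\beta_j^T-\beta_{j-1}\beta_{j-1}^T-\Delta_j\beta_j^T-\beta_j\Delta_j^T\big)=-\sum_{j=1}^rp_j(t)\Delta_j\Delta_j^T .$$
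Integration gives the result. ∎

### 4.2 The Squares Have Approximations of Low Degree

The integrands in Lemma 7 have high degree and a pole at $t=0$. Both difficulties disappear, up to a small error, if we stay at distance $1/r$ from the origin. For $r\ge2$ put
$$\eta=1/r,\qquad\tau x=\eta+(1-\eta)x,\qquad\Omega(x,y)=\Omega_r(\tau x,\tau y).$$

**Lemma 8.** *For every $\zeta\in(0,1)$ there are $m\le c_1\sqrt r\log(r/\zeta)$ and $\widetilde\Omega\in\mathcal C_m$, with entries in $\mathcal S_m$, such that $\sup_{x,y}\|\Omega-\widetilde\Omega\|_F\le\zeta$.*

**Proof.** For $\omega\in\mathbb C^3$ put
$$s_1=\eta+(1-\eta)\omega_1^2,\quad s_2=(1-\eta)\omega_2^2,\quad s_3=(1-\eta)\omega_3^2,\quad s=s_1+s_2+s_3 .$$
Define vector functions $f_0,\dots,f_r$ by
$$f_0(\omega)_i=\binom ris_1^i(s_2+s_3)^{r-i}e^{-r(s-1)}$$
and, for $j\ge1$,
$$f_j(\omega)=\sqrt{(1-\eta)\,r\tbinom{r-1}{j-1}}\;(s_1+s_2)^{\frac{j-1}2}\big(\sqrt{1-\eta}\,\omega_3\big)^{r-j}\,\Delta_j\Big(\frac{s_1}{s_1+s_2}\Big)\,e^{-\frac{(r-1)(s-1)}2}.$$
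For $0\le x\le t\le1$, let $f_j(t,x)$ denote the value at $\omega=(\sqrt x,\sqrt{t-x},\sqrt{1-t})$. At this point $s=1$, $s_1=\tau x$ and $s_1+s_2=\tau t$. After the substitution $t\mapsto\tau t$, Lemma 7 reads
$$\Omega=[f_0(1,\cdot)]+\sum_{j=1}^r\int_{x\vee y}^1[f_j(t,\cdot)]\,dt. \tag{5}$$

We bound these functions on the region $\max_l|\operatorname{Im}\omega_l|\le\rho$, where $\rho^2=1/(6r)$. There
$$|s_l|\le\operatorname{Re}s_l+2\rho^2,\qquad\operatorname{Re}(s_1+s_2)\ge\eta-2\rho^2=4\rho^2 .$$
In particular, every $f_j$ is holomorphic there, with the principal square root. Put $T=|s_1+s_2|$ and $\theta=(|s_1|+|s_2|)/T$. Then
$$1\le\theta\le1+4\rho^2/T\le2,\qquad T\theta^2+|s_3|\le T+12\rho^2+|s_3|\le\operatorname{Re}s+18\rho^2 .$$
Each entry of $\Delta_j(s_1/(s_1+s_2))$ has modulus at most $\theta^j+\theta^{j-1}\le3\theta^{j-1}$. The binomial theorem and the inequality $u\le e^{u-1}$ give
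$$|f_j(\omega)_i|^2\le9r\,(T\theta^2+|s_3|)^{r-1}e^{-(r-1)(\operatorname{Re}s-1)}\le9e^3r .$$
In the same way, $|f_0(\omega)_i|\le e^{6r\rho^2}=e$.

The region contains the product of three Bernstein ellipses of parameter $1+\rho$. The tensor Chebyshev coefficient of index $\alpha\in\mathbb N^3$ of each entry therefore has modulus at most $c_2\sqrt r(1+\rho)^{-|\alpha|}$. Truncating at $|\alpha|\le2\ell$ causes an error on $[-1,1]^3$ of at most
$$c_2\sqrt r\,(1+\rho)^{-\ell}\Big(\sum_{a\ge0}(1+\rho)^{-a/2}\Big)^3\le c_3r^2(1+\rho)^{-\ell}=:\xi .$$

Truncation preserves parity. Each $f_j$ is even in $\omega_1$ and $\omega_2$, and all its entries have the same parity in $\omega_3$. Hence its truncation equals $a(t,x)$ or $\sqrt{1-t}\,a(t,x)$, where $a$ is a vector polynomial of total degree at most $\ell$.

Substituting the truncations in (5) gives $\widetilde\Omega\in\mathcal C_\ell$ with entries in $\mathcal S_{2\ell+2}$. If $\xi\le1$, its Frobenius distance from $\Omega$ is at most $c_4r^{5/2}\xi$. It remains to take $\ell$ of order $\sqrt r\log(r/\zeta)$ and $m=2\ell+2$. ∎

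### 4.3 Small Remainders Can Be Absorbed Exactly

The next lemma removes the approximation error without raising the degree. We add terms that contribute nothing to the kernel but allow squares to be completed. They play the role of the zero-mean functions in Peet et al. (2009).

**Lemma 9.** *Let $E$ be a square matrix kernel with entries in $\mathcal S_m$, $m\ge1$. Suppose that $E(y,x)=E(x,y)^T$ and that $E(x,y)$ has spectral norm at most one for all $x,y$. Then $E+c_5m^8k_0I\in\mathcal C_m$.*

**Proof.** Let $e(x,y)$ be the polynomial equal to $E$ for $x\le y$, and denote its partial derivatives by subscripts. Note that $e(t,t)$ is symmetric. By the Markov inequality, $e$ and its derivatives of order at most two are bounded on this triangle by $L=c_6m^4\ge1$. Put
$$v(s,t,x)=e_2(t,s)-e_2(x,s),\qquad u(t,x)=e(x,1)-e(t,1).$$
Both vanish at $x=t$. Their $t$-derivatives $\dot v=e_{12}(t,s)$ and $\dot u=-e_1(t,1)$ do not depend on $x$, and have norm at most $L$ for $0\le t\le s\le1$.

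With $A=1+2L+8L^2$, define
$$G(t)=e(x,t)+e(y,t)^T-e(t,t)+(2-t)\Big(\int_t^1[v(s,t,\cdot)]\,ds+[u(t,\cdot)]+AI\Big).$$
At $t=x\vee y$ the bracketed kernels vanish. Therefore
$$E+Ak_0I=G(x\vee y)=G(1)+\int_{x\vee y}^1\big(-G'(t)\big)\,dt. \tag{6}$$
Completing squares gives
$$G(1)=[u(1,\cdot)+I]+(A-1)I+e(1,1),$$
$$-G'(t)=[v(t,t,\cdot)+I]+(1-t)[v(t,t,\cdot)]+\int_t^1[v-(2-t)\dot v]\,ds+[u-(2-t)\dot u]+S(t),$$
where
$$S(t)=(A-1)I+e_1(t,t)-e_2(t,t)^T-(2-t)^2\Big(\int_t^1\dot v\dot v^Tds+\dot u\dot u^T\Big).$$
The matrix $S(t)$ is symmetric because $e_1(t,t)+e_2(t,t)$ is. By the choice of $A$, both $S(t)$, for $t\in[0,1]$, and $(A-1)I+e(1,1)$ are positive semidefinite.

Since $\deg S\le2m$, the Markov–Lukács theorem writes $S$ as a sum of squares of degree at most $m$ with weights $t$ and $1-t$. In the integral of squares in $-G'$, substitute $s=t+(1-t)s'$ and apply an exact Gaussian quadrature rule in $s'\in[0,1]$. The result is $1-t$ times a finite sum of squares of degree at most $m$. Every term of (6) therefore lies in $\mathcal C_m$. Finally, $A\le c_5m^8$ and $k_0I\in\mathcal C_0$. ∎

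### 4.4 Every Coercive Kernel Is a Weighted TK Kernel

**Theorem 10.** *If $k\in\mathcal T_{n,d}$ is coercive with condition number at most $\kappa$, then $k\in\mathcal W_D$ for some*
$$D\le c_7\,(n+d^{3/2})\sqrt\kappa\,\log(2nd\kappa).$$
*The representation uses only the first block of $N_D$.*

**Proof.** Scale $k$ so that $k_0\preceq k\preceq\kappa k_0$, and take $r=\lceil128(n^2+d^3)\kappa\rceil$.

*Step 1: extension to a slightly larger box.* For $h>-1$, let $R_h$ replace every $1-x_i$ and $1-y_i$ in the polynomial pieces of a kernel by $(1-x_i)/(1+h)$ and $(1-y_i)/(1+h)$. This operator preserves $\mathcal T_{n,d}$, and $(1+h)^{n+d}R_h$ is polynomial in $h$ on that space. For $h\ge0$ it preserves positivity, and
$$R_hk_0=\prod_i\Big(1+\frac{1-x_i\vee y_i}{1+h}\Big)\preceq k_0 .$$
Put $k'=R_{-\eta}k$. Lemma 3 with $M=n+d$ gives $\|k'-k\|\le16(n+d)^2\kappa/r\le1/4$. Also $k(x,y)=k'(\tau x,\tau y)$. By Proposition 4, the matrix $K=K_r(k')$ satisfies
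$$\tfrac12K^0\preceq K\preceq2\kappa K^0,\qquad k=\Big\langle K,\bigotimes_i\Omega(x_i,y_i)\Big\rangle. \tag{7}$$
Moreover $K\in V^{\otimes n}$, where $V=K_r(\mathcal S_{d+1})$ is a space of square matrices of size $r+1$ that is closed under transposition.

*Step 2: replacement of $\Omega$.* Apply Lemma 8 with $\zeta=r^{-b}$, where $b$ is a large absolute constant. Since $d+1\le\sqrt r$, we may assume that $m\ge d+1$.

Let $\Pi$ be the orthogonal projection onto $V$. It commutes with transposition. Each entry of $\Pi\Omega$ has the form $\langle H,\Omega\rangle$ with $H\in V$, and so lies in $\mathcal S_{d+1}$. Hence $E=\Pi(\Omega-\widetilde\Omega)$ has entries in $\mathcal S_m$ and norm at most $\zeta$. Lemma 9, applied to $E/\zeta$, shows that
$$M=\widetilde\Omega+E+\epsilon k_0I\in\mathcal C_m,\qquad\epsilon=c_5m^8\zeta .$$
Since $m=O(b\sqrt r\log r)$, we can fix $b$ so that $\epsilon\le r^{-2}$.

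In one variable, $k_0=\langle\Gamma',\Omega\rangle$, where $\Gamma'=K_r(R_{-\eta}k_0)$ lies in $V$ and satisfies $0\preceq\Gamma'\preceq2\Gamma$. Put $\Theta H=\operatorname{tr}(H)\Gamma'$. Then, for $H\in V$,
$$\langle H,M\rangle=\langle H,\Omega\rangle+\epsilon\operatorname{tr}(H)k_0=\langle(\mathrm{id}+\epsilon\Theta)H,\Omega\rangle. \tag{8}$$

*Step 3: correction of $K$.* The inverse of $\mathrm{id}+\epsilon\Theta$ is $\mathrm{id}-\epsilon'\Theta$, where $\epsilon'=\epsilon/(1+\epsilon\operatorname{tr}\Gamma')\le\epsilon$. This inverse preserves $V$. Put $K'=(\mathrm{id}-\epsilon'\Theta)^{\otimes n}K$. By (7) and (8),
$$k=\Big\langle K',\bigotimes_iM(x_i,y_i)\Big\rangle .$$

For $S\subset\{1,\dots,n\}$, let $\Theta_S$ apply $\Theta$ to the factors in $S$. This map takes a partial trace and then tensors with positive matrices, so it preserves positivity. Since $\Theta\Gamma\preceq4(r+1)\Gamma$, we have
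$$0\preceq\Theta_SK\preceq2\kappa\,(4(r+1))^{|S|}K^0 .$$
Now $K'=\sum_S(-\epsilon')^{|S|}\Theta_SK$ and $4n(r+1)\epsilon\le8n/r\le1/(16\kappa)$. It follows that
$$K'\succeq\Big(\tfrac12-2\kappa\big((1+4(r+1)\epsilon)^n-1\big)\Big)K^0\succeq\tfrac14K^0 .$$
By (4), $k\in\mathcal W_m$, and $m=O(\sqrt r\log r)$. ∎

For the original, unweighted class we obtain a form of density that holds on all data sets simultaneously.

**Corollary 11.** *For every coercive $k\in\mathcal T_n$ and every $\epsilon>0$, there is a TK kernel $k'$ with $(1-\epsilon)k\preceq k'\preceq(1+\epsilon)k$.*

**Proof.** Represent $k$ as in Theorem 10. Given $\xi>0$, choose polynomials $q_0,q_1,q_2$ with $|q_\nu^2-w_\nu|\le\xi$ on $[0,1]$ and $\int_1^2|q_\nu^2-w_\nu|\le\xi/3$. Replacing each weight $w_\nu$ by $q_\nu^2$ gives a TK kernel $k'$, because the $q_\nu$ can be absorbed into a larger monomial basis.

Put $\varrho=1$ on $[0,1]$ and $\varrho=1+\xi^{-1}\sum_\nu|q_\nu^2-w_\nu|$ on $(1,2]$. Each product weight has changed by at most $((1+\xi)^n-1)\prod_i\varrho(z_i)$, and $\int_{x\vee y}^2\varrho\preceq2k_0$ in one variable. For $z\in X$, all the polynomial kernels in the integrand of $k$ are dominated by a fixed multiple $\pi$ of $\sum_{\alpha\in\{0,\dots,D\}^n}x^\alpha y^\alpha$. By the Schur product theorem,
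$$\pm(k'-k)\preceq2^n\big((1+\xi)^n-1\big)\,\pi k_0 .$$
Since $\pi k_0\in\mathcal T_n$ has finite norm and $k$ is coercive, a small $\xi$ gives the result. ∎

Theorem 10 also gives a degree bound for positive operators. The polynomial *partial integral operators* on $L_2(Y)$ form the algebra generated by multiplication by the coordinates, the integrations $\int_0^{x_i}$, and their adjoints; see Jagt and Peet (2025). Let $1_x\in L_2(Y)$ be the indicator of $\{z\ge x\}$. For a self-adjoint operator $\mathcal P$ in this algebra, the kernel $\langle1_x,\mathcal P1_y\rangle_{L_2}$ lies in $\mathcal T_{n,d}$ for some $d$.

**Corollary 12.** *If $I\preceq\mathcal P\preceq\kappa I$, then $\mathcal P$ is a finite sum $\sum_j\mathcal A_j^*g_j\mathcal A_j$. Each $g_j$ is a product over $i$ of factors $1$, $z_i$ or $1-z_i$. Each $\mathcal A_j$ is a partial integral operator whose polynomials have degree at most $D$ in each variable, with $D$ as in Theorem 10.*

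**Proof.** The kernel $k_1=k_0-\langle1_x,1_y\rangle_{L_2}$ is a sum of positive kernels, each independent of some coordinate. Hence $k=\langle1_x,\mathcal P1_y\rangle_{L_2}+k_1$ lies between $k_0$ and $\kappa k_0$.

Let $f$ be smooth and supported in the interior of $Y$, and put $d\mu=\partial_1\cdots\partial_nf\,dx$. Then $k[\mu]=\langle f,\mathcal Pf\rangle_{L_2}$. Theorem 10 expresses this number as a sum of weighted integrals of squares of functions $\int_{x\le z}a(z,x)\,d\mu(x)$, with $a$ polynomial. Integrate by parts in $x$, and translate $z_i\in(1,2]$ to $(0,1]$ where $\nu_i=2$. These functions then have the form $\mathcal A_jf$. The identity extends to all of $L_2(Y)$ by density. ∎

## 5. The Representation Theorems Are Nearly Optimal

### 5.1 The Weights and the Exponents Are Necessary

For $g\in\mathcal S_m$ and $0<z<1$, define the polynomial
$$\sigma g(z)=\lim_{h\downarrow0}h^{-1}g[\delta_z-\delta_{z+h}],$$
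where $\delta_z$ is a point mass. The linear map $\sigma$ annihilates polynomial kernels. Suppose that $f(t;x,y)$ is polynomial in $(x,y)$, with coefficients continuous on $(0,1]$ and bounded on $(1,2]$. Splitting the integral at $z+h$ gives
$$\sigma\Big(\int_{x\vee y}^2f(t;x,y)\,dt\Big)(z)=f(z;z,z). \tag{9}$$
On $\mathcal T_n$ we may apply $\sigma$ in any set of coordinates.

Expanding $N_D$ as in Colbert and Peet (2020) writes each $k\in\mathcal W_D$ as
$$k(x,y)=\int_{z\in X,\ z\ge x\vee y}Z_D(z,x)^TQ(z)Z_D(z,y)\,dz+\text{a polynomial}, \tag{10}$$
where $Q(z)=\sum_\nu w_\nu(z)\,(I,-I)P_\nu(I,-I)^T\succeq0$.

**Theorem 13.** *Let $\kappa\ge3$.*

1. *For all $n,d\ge1$, some nonempty open set of coercive kernels in $\mathcal T_{n,d}$ contains no TK kernel of any degree.*
2. *There is $k\in\mathcal T_{1,2}$ with condition number at most $\kappa$ such that $k=k_K$ with $K\succeq0$ forces $r>\kappa/4$.*
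3. *For $n\ge2$, there is $k\in\mathcal T_{n,1}$ with condition number at most $\kappa$ such that $k\in\mathcal W_D$ forces $4D+1\ge\sqrt{(\kappa-1)/8}$.*

**Proof.** *Statement 1.* For a TK kernel, $Q$ is constant in (10). Applying $\sigma$ in all coordinates gives $Z_D(z,z)^TQZ_D(z,z)$, which is nonnegative on all of $\mathbb R^n$. The kernel $\int_{z\in X,\,z\ge x\vee y}(1+z_1)\,dz$ belongs to $\mathcal T_{n,1}$ and lies between $k_0$ and $3k_0$. It gives the polynomial $1+z_1$, which is negative at $(-2,0,\dots,0)$. This negativity persists in a neighborhood of the kernel.

*Statement 2.* We embed the classical extremal example for Pólya's theorem. Put $q(t)=(t-\frac12)^2+1/\kappa$ and $k=1+\int_{x\vee y}^1q(t)\,dt$. Then $k_0/\kappa\preceq k\preceq k_0$. If $k=k_K$, Lemma 7 and (9) give
$$q=\sum_{j=1}^r\big(K_{jj}-2K_{j,j-1}+K_{j-1,j-1}\big)p_j .$$
For $K\succeq0$, the polynomial $q$ thus has nonnegative Bernstein coefficients in degree $m=r-1\ge2$. Its $j$th coefficient is
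$$\frac1\kappa+\Big(\frac jm-\frac12\Big)^2-\frac{(j/m)(1-j/m)}{m-1}.$$
At $j=\lfloor m/2\rfloor$ this is at most $1/\kappa-1/(4m)$. Hence $m\ge\kappa/4$.

*Statement 3.* Put $\epsilon=1/(\kappa-1)\le1/2$ and
$$g(x,y)=1+(1+\epsilon)(1-x\vee y)-(1-x)(1-y),\qquad k=g(x_1,y_1)\prod_{i\ge2}(2-x_i\vee y_i).$$
The kernel $1-x\vee y-(1-x)(1-y)$ is the covariance of the Brownian bridge, and so is positive. Hence $\epsilon k_0\preceq k\preceq(1+\epsilon)k_0$.

Suppose that $k\in\mathcal W_D$. Apply $\sigma$ to (10) in coordinates $2,\dots,n$ and evaluate these coordinates at $1/2$. This gives
$$g(x,y)=\int_{x\vee y}^2f(s;x,y)\,ds,$$
where each $f(s;\cdot,\cdot)$ is a positive kernel of degree at most $D$ in each argument. For $s\le1$, the function $f$ is a polynomial of degree at most $2D+1$ in $s$.

For $0<t<1$, put $g_t=\int_{x\vee y\vee t}^2f\,ds$. Then $0\preceq g_t\preceq g$, and $g_t=g$ whenever $x\vee y\ge t$. With $\mu=\delta_0-\delta_t$ and $\nu=\delta_t-\delta_1$, we obtain
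$$g_t[\mu]\le g[\mu]\le2t,\qquad g_t[\mu,\nu]=-t(1-t),\qquad g_t[\nu]=(1-t)(t+\epsilon).$$
The Cauchy–Schwarz inequality gives $g_t[\mu]\ge t^2(1-t)/(t+\epsilon)$. On the other hand,
$$g_t[\mu]=\int_t^2\big(f(s;0,0)-f(s;0,t)-f(s;t,0)+f(s;t,t)\big)\,ds$$
is a polynomial in $t$ of degree at most $4D+2$ that is divisible by $t^2$.

The polynomial $q(t)=g_t[\mu]/t$ therefore satisfies $0\le q\le2$ on $[0,1]$, $q(0)=0$ and $q(\epsilon)\ge1/4$. The Markov inequality for $q-1$ gives $1/4\le2(4D+1)^2\epsilon$. ∎

### 5.2 Positivity Without Coercivity Is Undecidable

It is natural to ask for a parametrization that also covers the boundary of the positive cone. We rule this out by encoding Diophantine equations in the spectra of commuting operators. Such an encoding appears in Kieu (2003), and Hatami and Norine (2011) use Hilbert's tenth problem to exclude positivity certificates in another setting.

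**Theorem 14.** *There are $n$ and $d$ for which the following hold.*

1. *No algorithm decides whether a kernel in $\mathcal T_{n,d}$ with rational coefficients is positive.*
2. *The positive cone of $\mathcal T_{n,d}$ is not semialgebraic, and so has no finite SDP representation.*
3. *This cone is not the union of a computable sequence of sets with rational SDP representations.*

**Proof.** Take $p$ as in Section 2.3, put $n=2l$, and define
$$q_a(\lambda)=p\Big(a,\frac{\lambda_1-\lambda_2}2,\dots,\frac{\lambda_{n-1}-\lambda_n}2\Big)^2-\frac12 .$$
The half-differences of elements of $\Sigma=\{j(j+1):j\ge0\}$ are exactly the integers. Thus $q_a\ge0$ on $\Sigma^n$ if and only if $p(a,\cdot)$ has no integer zero. Let $m\ge1$ bound the degree of $q_a$ for all $a$.

The operator $\mathcal Lf=-(z(1-z)f')'$ is symmetric on $C^2[0,1]$. Its eigenfunctions are the shifted Legendre polynomials, and its eigenvalues are the elements of $\Sigma$. Define
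$$u_x(z)=(z-x)_+^{4m+1}+\sum_{j=0}^{2m}z^j(1-x)^j,\qquad U_x(z)=\prod_iu_{x_i}(z_i),$$
$$k_a(x,y)=\big\langle U_x,\ q_a(\mathcal L_1,\dots,\mathcal L_n)U_y\big\rangle_{L_2(Y)},$$
where $\mathcal L_i$ acts on $z_i$. Each one-dimensional integral that occurs is a sum of integrals of rational polynomials from $0$, $x_i$, $y_i$ or $x_i\vee y_i$ to $1$. Hence $k_a\in\mathcal T_{n,d}$ for a fixed $d$, and its coefficients are rational polynomials in $a$.

If $q_a\ge0$ on $\Sigma^n$, expansion in Legendre polynomials shows that $k_a\succeq0$.

For the converse, we show that the $u_x$ span a dense subspace of $C^{2m}[0,1]$. The map $x\mapsto u_x$ has $2m$ continuous derivatives in this space. Its $j$th derivative at $x=1$ is $(-1)^jj!\,z^j$. The closed span therefore contains all polynomials of degree at most $2m$, and hence all the functions $(z-x)_+^{4m+1}$. By Taylor's formula, it contains every smooth function that vanishes near zero. These functions, together with the polynomials just found, span a dense subspace.

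Given $\lambda\in\Sigma^n$, approximate each corresponding normalized Legendre polynomial in this way. We obtain finitely supported product measures $\mu$ with $k_a[\mu]\to q_a(\lambda)$. Thus $k_a\succeq0$ implies $q_a\ge0$ on $\Sigma^n$, which proves statement 1.

If the cone were semialgebraic, then $\{a\in\mathbb N:k_a\succeq0\}$ would be finite or cofinite, and hence decidable. This proves statement 2.

Finally, suppose that a sequence as in statement 3 exists. Membership of a rational kernel in each set is decidable by real quantifier elimination. Run these tests in turn, and in parallel search for rational points at which the kernel matrix is not positive semidefinite. By continuity of the kernel, one of the two searches halts. This contradicts statement 1. ∎

## 6. SDP Formulation and Complexity of Kernel Learning

Although membership in the positive cone is undecidable, one can optimize over it to any relative accuracy. For training data $x_i\in Y$, labels $y_i\in\{-1,1\}$ and a penalty $C>0$, the soft margin objective is
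$$J(k)=\max\Big\{\sum_i\alpha_i-\frac12\sum_{i,j}\alpha_i\alpha_jy_iy_jk(x_i,x_j)\ :\ \sum_i\alpha_iy_i=0,\ 0\le\alpha_i\le C\Big\}.$$
Let $\mathcal K\subset\mathcal T_{n,d}$ be a convex set that contains $k_0$ and whose positive elements have norm at most $\Lambda$. For example, $\mathcal K$ may be defined by the trace constraint $\int k(x,x)\,dx\le\int k_0(x,x)\,dx$. In that case $\Lambda$ is finite by compactness, since a nonzero positive kernel has positive trace. Put
$$J^*=\inf\{J(k):k\in\mathcal K,\ k\succeq0\},\qquad J_r=\inf\{J(k):k\in\mathcal K,\ K_r(k)\succeq0\}.$$
When $\mathcal K$ is given by linear constraints, the second problem is the SDP of Lanckriet et al. (2004) with the additional linear matrix inequality $K_r(k)\succeq0$.

**Corollary 15.** *For $r\ge16d^3$, every data set and every $C$,*
$$J^*\le J_r\le\Big(1+\frac{32d^3\Lambda}r\Big)J^* .$$
*Likewise, the infimum of $J$ over $\mathcal K\cap\mathcal W_D$ is at most $(1+\epsilon)J^*$ when $D$ is at least the bound of Theorem 10 for $\kappa=1+\Lambda/\epsilon$.*

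**Proof.** The first inequality holds because $K_r(k)\succeq0$ implies $k\succeq0$. The function $J$ is nonincreasing with respect to $\preceq$. Replacing $\alpha$ by $\alpha/c$ shows that $J(k/c)\le cJ(k)$ for $c\ge1$.

For positive $k\in\mathcal K$, put $k'=(k+\epsilon k_0)/(1+\epsilon)\in\mathcal K$. Then $J(k')\le(1+\epsilon)J(k)$. If $\epsilon=32d^3\Lambda/r$, Proposition 4 with $\lambda=0$ gives $K_r(k')\succeq0$. For any $\epsilon>0$, the condition number of $k'$ is at most $1+\Lambda/\epsilon$, so Theorem 10 applies. ∎

The matrix $K_r(k)$ has $(r+1)^n$ rows. This number is independent of the data but exponential in the number of features.

Some difficulty in high dimension is unavoidable. Given a graph on $n$ vertices and $c\in\mathbb N+\frac12$ with $c\le n^2$, put
$$q(z)=c-\sum_{ij\text{ an edge}}(z_i+z_j-2z_iz_j),\qquad k(x,y)=\int_{z\in X,\ z\ge x\vee y}q(\min(z,1))\,dz,$$
where the minimum is coordinatewise. Then $k\in\mathcal T_{n,2}$. If $c$ exceeds the maximum cut, then $\frac12k_0\preceq k\preceq ck_0$. Otherwise $\sigma k=q$ is negative somewhere in $(0,1)^n$, and $k$ is not positive. It is therefore NP-hard to distinguish kernels with condition number at most $2n^2$ from kernels that are not positive.

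## 7. Conclusion

The equivalence between positive matrices and positive polynomial kernels has a counterpart for universal kernels. A piecewise polynomial kernel is coercive exactly when it is the average of a positive definite matrix over a random tessellation. Every such kernel is also a weighted TK kernel, with a degree that is optimal in the condition number up to a logarithm. On the boundary of the cone positivity is undecidable, but adding an arbitrarily small multiple of $k_0$ restores both representations, at a cost in the learning objective that is uniform over data sets.

We have not determined whether the logarithm in Theorem 10 is needed, nor the optimal dependence on $d$ and $n$. We have not tested either class numerically.

## References

N. Aronszajn. Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 1950.

M. Balog, B. Lakshminarayanan, Z. Ghahramani, D. M. Roy, and Y. W. Teh. The Mondrian kernel. In *Uncertainty in Artificial Intelligence*, 2016.

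C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel. A new approach to strong convergence. arXiv:2405.16026, 2024.

B. K. Colbert and M. M. Peet. A convex parametrization of a new class of universal kernel functions. *Journal of Machine Learning Research*, 2020. arXiv:1711.05477.

H. Dette and W. J. Studden. Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$. *Linear Algebra and its Applications*, 2002.

M. A. Dritschel. On factorization of trigonometric polynomials. *Integral Equations and Operator Theory*, 2004.

K. Fang and H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Mathematical Programming*, 2021.

T. S. Ferguson. A Bayesian analysis of some nonparametric problems. *Annals of Statistics*, 1973.

I. C. Gohberg and M. G. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. American Mathematical Society, 1970.

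H. Hatami and S. Norine. Undecidability of linear inequalities in graph homomorphism densities. *Journal of the American Mathematical Society*, 2011.

D. S. Jagt and M. M. Peet. A state-space representation of linear multivariate PDEs and stability analysis using SDP. arXiv:2508.14840, 2025.

T. D. Kieu. Quantum algorithm for Hilbert's tenth problem. *International Journal of Theoretical Physics*, 2003.

G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui, and M. Jordan. Learning the kernel matrix with semidefinite programming. *Journal of Machine Learning Research*, 2004.

M. Laurent and L. Slot. An effective version of Schmüdgen's Positivstellensatz for the hypercube. *Optimization Letters*, 2023.

Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

M. Otten, N. Nguyen, and T. Watts. Preservation of positive-definiteness by Bernstein operators on the circle. arXiv:2608.04836, 2026.

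M. M. Peet, A. Papachristodoulou, and S. Lall. Positive forms and stability of linear time-delay systems. *SIAM Journal on Control and Optimization*, 2009.

V. Powers and B. Reznick. A new bound for Pólya's theorem with applications to polynomials positive on polyhedra. *Journal of Pure and Applied Algebra*, 2001.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems*, 2008.

C. W. Scherer and C. W. J. Hol. Matrix sum-of-squares relaxations for robust semi-definite programs. *Mathematical Programming*, 2006.

A. Talitckii, B. K. Colbert, and M. M. Peet. Efficient convex algorithms for universal kernel learning. *Journal of Machine Learning Research*, 2024.

A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

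D. R. Wilhelmsen. A Markov inequality in several dimensions. *Journal of Approximation Theory*, 1974.
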